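\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm,graphicx,cite}

\newcommand{\K}{\mathbf{K}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\ph}{\bm{\phi}}
\newcommand\scalemath[2]{\scalebox{#1}{\mbox{\ensuremath{\displaystyle #2}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
A Short Proof of the Data-Based LMI Conditions for Robust Invariance of Linear Parameter-Varying Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a theorem of Mejari, Gupta and Piga, by which two families of \emph{linear matrix inequalities} (LMIs), built from one noisy trajectory of a \emph{linear parameter-varying} (LPV) system, certify a polytopic robust invariant set and a gain-scheduled controller. Each LMI is evaluated at one vector and the two results are added. Both auxiliary matrix variables cancel, and the remaining scalar inequality gives invariance, as well as invertibility of the matrix that shapes the set. The LMIs are non-strict, as in the original statement, and no Schur complement or matrix linearization is used. The same calculation shows that the two LMIs of the theorem can be replaced, without loss, by one LMI that contains neither auxiliary matrix.
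\end{abstract}

\section{Introduction}\label{sec:introduction}

A \emph{robust control invariant} (RCI) set is a region in which admissible inputs can hold the state indefinitely, whichever bounded disturbance occurs~\cite{fb}. When a model is known, a polytopic RCI set can be sought as the linear image $\W\Theta$ of a fixed polytope $\Theta$. This leads to linear matrix inequalities (LMIs) in $\W$, see \cite{gkf21} for uncertain systems and \cite{gmfp23} for linear parameter-varying (LPV) systems.

Direct data-driven methods require invariance for every model that explains the measurements. For linear time-invariant (LTI) systems, a prescribed polyhedron is treated in~\cite{bisoffi23}, the set and the controller are computed together in~\cite{mg23}, and set iterations are used in~\cite{wang26}. For LPV systems, a linear program for vertex control laws is given in~\cite{mmb23}, while Mejari, Gupta and Piga~\cite{mgp23} obtain a set together with a gain-scheduled state feedback. Their main result, \cite[Theorem~3]{mgp23}, deduces invariance from a pair of \emph{dilated} LMIs, which contain auxiliary matrices $\V$ and $\X$. Its proof changes variables by $\V^{-1}\W$, derives a nonlinear matrix inequality by the S-procedure, and bounds the nonlinear term by means of $\X^{-1}$. It then reaches the LMIs through two Schur complements, a congruence and the estimate $\W^{\top}\X^{-1}\W\succcurlyeq\W+\W^{\top}-\X$. The three inverses are used without their existence being derived from the non-strict LMIs. The related results \cite[Theorem~4]{mg23} and \cite[Lemma~3]{gmfp23} are obtained along the same lines, and we know of no other proof.

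In this note we prove the theorem, under its original hypotheses, by adding two scalar inequalities. The matrix $\V$ cancels inside one of them and $\X$ cancels in the sum. Only $\W$ is inverted, as the statement itself requires, and its invertibility is read off from the same sum. We also record two consequences: the dilated LMIs of the theorem are equivalent to a single undilated one, and the proof covers the modified LMIs of the iterative algorithm in~\cite{mgp23}, for invertible linearization matrices.

The closest earlier argument is the proof of \cite[Theorem~3]{mg23}, which concerns an undilated LMI for LTI systems. We take from it the evaluation of a quadratic form at the transformed successor state. The sign argument for the multipliers (the elementary direction of the S-procedure) and the reduction to vertices are those of \cite{mg23,mgp23}, and both are written out below. Removing a slack matrix by restricting a quadratic form to a subspace is also a standard idea, being the easy half of the projection lemma~\cite{ga94}, see also~\cite{dbg99}. What we add is the choice of vectors that removes $\V$ and $\X$ together, and the treatment of invertibility. No result of these papers is used as a step in the proofs.

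\section{Notations and Preliminaries}\label{sec:notation}

The notation follows~\cite{mgp23}. We write $\mathbb{I}_1^n=\{1,\ldots,n\}$, $\mathbf{1}$ for a vector of ones, $e_k$ for the $k$-th unit vector, and $\mathbb{D}^n_+$ for the $n\times n$ diagonal matrices with non-negative entries. A list $(a,b,\ldots)$ of vectors stands for the column obtained by stacking them. Absolute values and inequalities of vectors are componentwise. The relation $Q\succcurlyeq0$ means that $Q$ is symmetric and $v^{\top}Qv\geq0$ for all $v$. To \emph{evaluate} this LMI at $v$ is to write down that scalar inequality. Blocks marked $*$ are fixed by symmetry. Finally, $\otimes$ is the Kronecker product and $\vec{M}$ is the stack of the columns $M_l$ of a matrix $M$, so that for a vector $z$,
\begin{equation}\label{eq:vec}
(z^{\top}\otimes H)\vec{M}=\textstyle\sum_l z_lHM_l=HMz .
\end{equation}

\section{Problem Formulation}\label{sec:prob}

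This section recalls the setting of~\cite{mgp23}.

\subsection{LPV system and measured data}

The state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$, scheduling parameter $p_t\in\mathbb{R}^s$ and disturbance $w_t\in\mathbb{R}^n$ are related by
\begin{equation}\label{eq:system}
x_{t+1}=M_o\begin{bmatrix}p_t\otimes x_t\\ u_t\end{bmatrix}+w_t ,
\end{equation}
where $M_o=[A_o^1\ \cdots\ A_o^s\ B_o]\in\mathbb{R}^{n\times(ns+m)}$ is unknown. The scheduling parameter and the disturbance range over the known sets
\begin{equation*}
\mathcal{P}=\mathsf{conv}\{p^1,\ldots,p^{v_p}\},\qquad
\mathcal{W}=\{w:|H_ww|\leq\mathbf{1}\},
\end{equation*}
with $H_w\in\mathbb{R}^{n_w\times n}$. Whatever $H_w$ is, $\mathcal{W}$ contains a neighborhood of the origin. One trajectory $\{x_t,p_t,u_t\}_{t=1}^{T+1}$ of \eqref{eq:system} is recorded.

\subsection{Models compatible with the data}

The admissible models form the set
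\begin{equation*}
\mathcal{M}_T=\left\{M:\ x_{t+1}-M\begin{bmatrix}p_t\otimes x_t\\ u_t\end{bmatrix}\in\mathcal{W},\ t\in\mathbb{I}_1^T\right\},
\end{equation*}
which contains $M_o$. Let $X^p_u$ be the matrix with columns $(p_t\otimes x_t,u_t)$, $t\in\mathbb{I}_1^T$, and put
\begin{equation*}
Z=(X^p_u)^{\top}\otimes H_w,\qquad d=(H_wx_2,\ldots,H_wx_{T+1}).
\end{equation*}
By \eqref{eq:vec}, applied to each column of $X^p_u$,
\begin{equation}\label{eq:models}
M\in\mathcal{M}_T\iff|Z\vec{M}-d|\leq\mathbf{1}.
\end{equation}
No rank condition on the data is needed in what follows.

\subsection{Candidate set and gain-scheduled controller}

Fix $C\in\mathbb{R}^{n_c\times n}$ such that
\begin{equation*}
\Theta=\{\theta:|C\theta|\leq\mathbf{1}\}=\mathsf{conv}\{\theta^1,\ldots,\theta^{2\sigma}\}
\end{equation*}
is a polytope. The design variables are $\W\in\mathbb{R}^{n\times n}$ and $\N=[\N^1\ \cdots\ \N^s]\in\mathbb{R}^{m\times ns}$. If $\W$ is invertible, they define a set and a controller,
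\begin{align}
\mathcal{S}&=\W\Theta=\{x:|C\W^{-1}x|\leq\mathbf{1}\},\label{eq:set}\\
u&=[\K^1\ \cdots\ \K^s](p\otimes x),\quad \K^l=\N^l\W^{-1}.\label{eq:control}
\end{align}
Under a model $M$, the successor of $x=\W\theta$ is then
\begin{equation}\label{eq:successor}
x^+=Mz(p,\theta)+w,\qquad
z(p,\theta)\triangleq\begin{bmatrix}I_s\otimes\W\\ \N\end{bmatrix}(p\otimes\theta).
\end{equation}
The bilinear map $z$ is defined for singular $\W$ as well. We call $\mathcal{S}$ \emph{robustly invariant} if $x^+\in\mathcal{S}$ whenever $x\in\mathcal{S}$, $p\in\mathcal{P}$, $M\in\mathcal{M}_T$ and $w\in\mathcal{W}$. State and input constraints are imposed in~\cite{mgp23} by separate linear inequalities and are not part of the theorem.

\section{Data-based LMI Conditions for Invariance}\label{sec:LMI}

There is one pair of LMIs for each vertex $\theta^i$, each vertex $p^j$ and each row $k$ of $C$. For a given triple $(i,j,k)$ we abbreviate
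\begin{align*}
c&=C^{\top}e_k,\qquad \mathcal{G}=z(p^j,\theta^i)^{\top}\otimes I_n,\\
\bm{r}&=\ph-\mathbf{1}^{\top}\Lam\mathbf{1}-\mathbf{1}^{\top}\Gam\mathbf{1}+d^{\top}\Lam d .
\end{align*}
The variables $\ph,\Lam,\Gam,\X,\V$ may differ from one triple to another, and their subscripts $ijk$ are suppressed. The matrices $\W$ and $\N$ are common to all triples. The following is \cite[Theorem~3]{mgp23}, with the invertibility of $\W$ made an explicit conclusion.

\begin{theorem}[Mejari, Gupta and Piga]\label{thm:main}
In the setting of Section~\ref{sec:prob}, let $\W\in\mathbb{R}^{n\times n}$ and $\N\in\mathbb{R}^{m\times ns}$. Suppose that for every $(i,j,k)\in\mathbb{I}_1^{2\sigma}\times\mathbb{I}_1^{v_p}\times\mathbb{I}_1^{n_c}$ there are $\ph\geq0$, $\Lam\in\mathbb{D}_+^{Tn_w}$, $\Gam\in\mathbb{D}_+^{n_w}$ and $\X,\V\in\mathbb{R}^{n\times n}$ such that
\begin{equation}\label{eq:LMI1}
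\begin{bmatrix}\W+\W^{\top}-\X&\ph c\\ *&\ph\end{bmatrix}\succcurlyeq0,
\end{equation}
\begin{equation}\label{eq:LMI2}
\scalemath{0.9}{
\begin{bmatrix}
\bm{r}&-d^{\top}\Lam Z&0&0&0\\
{*}&Z^{\top}\Lam Z&0&\mathcal{G}^{\top}&0\\
{*}&*&H_w^{\top}\Gam H_w&I_n&0\\
{*}&*&*&\V+\V^{\top}&\V^{\top}\\
{*}&*&*&*&\X
\end{bmatrix}\succcurlyeq0.}
\end{equation}
Then $\W$ is invertible, and the set \eqref{eq:set} is robustly invariant under the controller \eqref{eq:control}.
\end{theorem}

\begin{proof}
Fix $(i,j,k)$. For $M\in\mathcal{M}_T$ and $w\in\mathcal{W}$, put $y=Mz(p^j,\theta^i)+w$, which equals $\mathcal{G}\vec{M}+w$ by \eqref{eq:vec}. For any $\xi\in\mathbb{R}^n$, evaluate \eqref{eq:LMI1} at $(\xi,-c^{\top}\xi)$ and \eqref{eq:LMI2} at $(1,\vec{M},w,-\xi,\xi)$. The terms in $\V$ are $\xi^{\top}(\V+\V^{\top})\xi-2\xi^{\top}\V^{\top}\xi=0$, so we get
\begin{align}
0&\leq2\xi^{\top}\W\xi-\ph(c^{\top}\xi)^2-\xi^{\top}\X\xi,\label{eq:eval1}\\
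0&\leq\ph-\delta-2\xi^{\top}y+\xi^{\top}\X\xi,\label{eq:eval2}
\end{align}
where
\begin{equation*}
\delta=\sum_l\Lam_{ll}\bigl(1-(Z\vec{M}-d)_l^2\bigr)+\sum_l\Gam_{ll}\bigl(1-(H_ww)_l^2\bigr).
\end{equation*}
By \eqref{eq:models} and the definition of $\mathcal{W}$, we have $\delta\geq0$. Adding \eqref{eq:eval1} and \eqref{eq:eval2} therefore gives
\begin{equation}\label{eq:key}
\boxed{\,2\xi^{\top}(y-\W\xi)\leq\ph\bigl(1-(c^{\top}\xi)^2\bigr)\quad\forall\xi\in\mathbb{R}^n.}
\end{equation}

Let $\xi\neq0$. As $\mathcal{W}$ is a neighborhood of the origin, we can take $M=M_o$ and choose $w\in\mathcal{W}$ with $\xi^{\top}y\neq0$. Then \eqref{eq:key}, applied to $\tau\xi$, implies
\begin{equation*}
2(\xi^{\top}\W\xi)\tau^2-2(\xi^{\top}y)\tau+\ph\geq0\quad\forall\tau\in\mathbb{R}.
\end{equation*}
The linear coefficient is nonzero, so the other two coefficients must be positive. Thus $\ph>0$, and $\xi^{\top}\W\xi>0$ for every $\xi\neq0$. In particular, $\W$ is invertible.

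Now let $M\in\mathcal{M}_T$ and $w\in\mathcal{W}$ be arbitrary, and put $\xi=\W^{-1}y$ in \eqref{eq:key}. The left side vanishes, hence $|e_k^{\top}C\W^{-1}y|\leq1$. This holds for every triple, so $Mz(p^j,\theta^i)+w\in\mathcal{S}$ for all $i,j$. Finally, for convex combinations $\theta=\sum_i\alpha_i\theta^i$ and $p=\sum_j\beta_jp^j$, the successor \eqref{eq:successor} is
\begin{equation*}
x^+=\textstyle\sum_{i,j}\alpha_i\beta_j\bigl(Mz(p^j,\theta^i)+w\bigr),
\end{equation*}
which lies in the convex set $\mathcal{S}$.
\end{proof}

\section{Consequences for the Semidefinite Program}\label{sec:SDP}

The proof of Theorem~\ref{thm:main} is complete and does not depend on this section. The cancellation of $\V$ and $\X$ suggests that they can be left out of the computation. For a symmetric $Y\in\mathbb{R}^{n\times n}$, define
\begin{equation*}
F(Y)\triangleq
\begin{bmatrix}
\bm{r}&-d^{\top}\Lam Z&0&0\\
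{*}&Z^{\top}\Lam Z&0&\mathcal{G}^{\top}\\
{*}&*&H_w^{\top}\Gam H_w&I_n\\
{*}&*&*&Y
\end{bmatrix}.
\end{equation*}

\begin{proposition}[Removal of the auxiliary matrices]\label{prop:equiv}
Fix a triple $(i,j,k)$ and $\W,\N,\Lam,\Gam$ and $\ph\geq0$. There exist $\X,\V$ satisfying \eqref{eq:LMI1} and \eqref{eq:LMI2} if and only if
\begin{equation}\label{eq:single}
F(\W+\W^{\top}-\ph cc^{\top})\succcurlyeq0 .
\end{equation}
\end{proposition}

For LTI systems ($s=1$, $\mathcal{P}=\{1\}$), condition \eqref{eq:single} is the undilated LMI of \cite[Theorem~3]{mg23}. The dilation was introduced in \cite{mg23,mgp23} with the aim of reducing conservatism. Proposition~\ref{prop:equiv} shows that, in the form \eqref{eq:LMI1}--\eqref{eq:LMI2}, it admits exactly the same pairs $(\W,\N)$.

This equivalence makes no claim about the volume maximization in \cite[Section~V]{mgp23}, which replaces \eqref{eq:LMI1} by
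\begin{equation}\label{eq:LMI1R}
\begin{bmatrix}\W^{\top}R+R^{\top}\W-R^{\top}\X R&\ph c\\ *&\ph\end{bmatrix}\succcurlyeq0,
\end{equation}
where the linearization matrix $R$ is the value of $\X^{-1}\W$ at the previous iteration. Our proof of invariance does extend to that case.

\begin{proposition}[Iterated conditions]\label{prop:iter}
Theorem~\ref{thm:main} remains true if \eqref{eq:LMI1} is replaced by \eqref{eq:LMI1R}, with an invertible matrix $R$ for each triple. Moreover, each $\X$ is positive definite, so the next linearization matrix $\X^{-1}\W$ exists and is invertible.
\end{proposition}

Both propositions are proved in the Appendix.

\section{Numerical example}\label{sec:example}

A scalar example, which can be checked by hand, shows that it matters that the LMIs are non-strict. Let $n=m=s=1$, $\mathcal{P}=\{1\}$ and $C=H_w=1$, so that $\theta^i=\pm1$. The system $x_{t+1}=u_t+w_t$ can produce the data $(x_1,x_2,x_3)=(2,0,1)$, $(u_1,u_2)=(0,1)$. Then $Z=\mathrm{diag}(2,1)$, $d=(0,1)$ and
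\begin{equation*}
\mathcal{M}_T=\{[a\ \ b]:|a|\leq\tfrac12,\ |b-1|\leq1\}.
\end{equation*}
Take $\W=2$, $\N=0$, $\ph=\X=\V=2$, $\Lam=\mathrm{diag}(1,0)$ and $\Gam=1$. All entries of the matrix in \eqref{eq:LMI1} equal $2$, and the quadratic form of \eqref{eq:LMI2} at $(\tau,a,b,w,\zeta,\eta)$ is
\begin{equation*}
(2a\theta^i+\zeta)^2+(w+\zeta)^2+2(\zeta+\eta)^2 .
\end{equation*}
Both LMIs hold, so $\mathcal{S}=[-2,2]$ is robustly invariant. For $a=\theta^i/2$, $b=1$, $w=1$ and $\xi=1$, both sides of \eqref{eq:key} are zero, which forces equality in \eqref{eq:eval1} and \eqref{eq:eval2}. For this pair $(\W,\N)$, therefore, no feasible choice of the other variables makes either LMI strict.

\section{Conclusion}

The invariance theorem of~\cite{mgp23} follows from the scalar inequality \eqref{eq:key}, obtained by evaluating its two LMIs once each. Scaling the free vector shows that the set and the controller are well defined, and setting it equal to the transformed successor state gives invariance. The auxiliary matrices take no part in either step, and they can be deleted from the conditions of the theorem.

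\section{Appendix: Proofs of Propositions~\ref{prop:equiv} and~\ref{prop:iter}}\label{sec:appendix}

\subsection{Proposition~\ref{prop:equiv}}
\begin{proof}
Let $Y=\W+\W^{\top}-\ph cc^{\top}$, and let $v=(\tau,\mu,w,\zeta)$ be any vector partitioned like $F$. Suppose that \eqref{eq:LMI1} and \eqref{eq:LMI2} hold. Evaluating \eqref{eq:LMI2} at $(v,-\zeta)$ gives $v^{\top}F(\X)v\geq0$, and \eqref{eq:eval1} says that $Y\succcurlyeq\X$. Hence $F(Y)\succcurlyeq F(\X)\succcurlyeq0$.

Conversely, suppose that $F(Y)\succcurlyeq0$. Its diagonal block $Y$ is then positive semidefinite. Choose $\X=\V=Y$. The matrix in \eqref{eq:LMI1} becomes $\ph\,(c,1)(c,1)^{\top}\succcurlyeq0$, and the quadratic form of \eqref{eq:LMI2} at $(v,\eta)$ becomes $v^{\top}F(Y)v+(\zeta+\eta)^{\top}Y(\zeta+\eta)\geq0$.
\end{proof}

\subsection{Proposition~\ref{prop:iter}}
\begin{proof}
Evaluate \eqref{eq:LMI1R} at $(\xi,-c^{\top}\xi)$, and add \eqref{eq:eval2} with $R\xi$ in place of $\xi$. This gives
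\begin{equation*}
2(R\xi)^{\top}(y-\W\xi)\leq\ph\bigl(1-(c^{\top}\xi)^2\bigr)\quad\forall\xi\in\mathbb{R}^n .
\end{equation*}
If $\xi\neq0$, then $R\xi\neq0$, and we can choose $M,w$ with $(R\xi)^{\top}y\neq0$. Scaling $\xi$ as before yields $\ph>0$ and $(R\xi)^{\top}\W\xi>0$, so $\W$ is invertible. The last paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged. Finally, \eqref{eq:eval2} gives $(\xi^{\top}\X\xi)\tau^2-2(\xi^{\top}y)\tau+\ph\geq0$ for all $\tau$. For $\xi\neq0$, choosing $M,w$ with $\xi^{\top}y\neq0$ shows that $\xi^{\top}\X\xi>0$.
\end{proof}

\end{document}
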